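# Lower bounds for greedy block Kaczmarz methods for the ill-posed matrix equation $AXB=C$ with white noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a consistent equation $AXB=C$, the greedy randomized block Kaczmarz method (ME-GRBK) and its relaxed and deterministic versions have error bounds at least as good as that of the randomized method (ME-RBK). The bounds favor a large greediness parameter $\theta$. We show that white noise can reverse both comparisons.

Let $A$ be fixed with full column rank, and let $B$ be $n\times n$ with singular values $j^{-b}$, $b>1/2$. Let the solution be Gaussian with smoothness $\beta>0$, the noise variance $1/n$, and the initial guess zero. In probability as $n\to\infty$, ME-RBK reaches a squared error of the optimal order $n^{-2\beta/(2\beta+2b+1)}$. Suppose that $A$ is square of order at least two. If it has unit rows, the best iterate of each greedy method has squared error of exact order $n^{-\beta/(2\beta+2b)}$. If its row norms are not all equal, that error does not tend to zero. These lower bounds cover every stopping rule and all step sizes in a fixed interval $[0,\alpha]$, $\alpha<2$.

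For $r$ repeated exposures with unit rows, letting $n\to\infty$ and then $r\to\infty$, the relaxed method with $0<\theta<1$ is as accurate as if only $r^{1-\theta^2+o(1)}$ exposures had been taken.

*Key words:* Greedy block Kaczmarz method; Lower bound; White noise; Early stopping; Image restoration

*AMS subject classification:* 15A24; 65F10; 65F22; 62G20

## 1. Introduction

Row-action methods treat a large linear problem a few equations at a time. In imaging, the data are noisy and the iteration is stopped early, so the accuracy of the best iterate matters as much as the speed of the iteration.

We study the matrix equation
$$AXB=C. \tag{1.1}$$
The randomized Kaczmarz method [3] and its greedy versions [4, 5] have been extended to (1.1) entry by entry [6] and row by row [1, 7]. The row-wise step is
$$X^{k+1}=X^k+\frac{\alpha_k}{\|A_{i_k,:}\|_2^2}A_{i_k,:}^T\big(C_{i_k,:}-A_{i_k,:}X^kB\big)B^T. \tag{1.2}$$
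The ME-RBK method [7] draws $i_k$ with probability proportional to $\|A_{i_k,:}\|_2^2$. Wang, Liu and Qu [1] restrict the choice to rows with a large residual, using a threshold controlled by $\theta$. This gives ME-GRBK ($\theta=1/2$), ME-RGRBK ($0<\theta<1$) and ME-MWRBK ($\theta=1$). For consistent equations, their convergence factors are no worse than that of ME-RBK and are best at $\theta=1$.

The imaging model in [1] contains additive noise, which is then set to zero. The revised version [2] leaves noisy right-hand sides for later work. For noisy vector systems, upper bounds on the convergence horizon of greedy methods are given in [8, 9], and Haddock and Needell [8] observe that the maximal residual rule can have a larger horizon than random selection. Such bounds do not determine the accuracy of the best iterate.

The closest lower bound that we know is due to Blanchard, Hoffmann and Reiß [10]. They show that fluctuations of the squared residual norm limit residual-based *stopping rules*, and the exponent $\beta/(2\beta+2b)$ appears in their Corollary 2.5. That obstruction concerns adaptation and disappears when the smoothness is known. Here the same fluctuations affect the *choice of rows*: a row with less noise than the others is abandoned too early. The loss then persists even if the stopping index is chosen with knowledge of the solution.

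Our results are the following. The first three concern the Gaussian model of Section 2, with $A$ fixed and $n\to\infty$.

- For square $A$ with unit rows, the best greedy iterate has squared error of exact order $n^{-\beta/(2\beta+2b)}$, while ME-RBK attains $n^{-2\beta/(2\beta+2b+1)}$. With unequal row norms, the greedy error does not tend to zero.
- For tall $A$ with unit rows, the noise determines a set $S$ of rows such that, asymptotically, no greedy iterate beats the optimal risk for the rows in $S$ alone.
- Out of $r$ repeated exposures with unit rows, ME-RGRBK effectively uses $r^{1-\theta^2+o(1)}$ as $r\to\infty$. For ME-GRBK the exponent is $3/4$.
- For ME-MWRBK with constant step at most $1/2$, we prove a worst-case lower bound of order $(n\log n)^{-\beta/(2\beta+2b)}$ over the first $\exp(n^{1/3})$ steps. It is uniform over all $A$ with polynomially many unit rows and at least two columns.

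Section 2 sets up the model and proves estimates valid for every row sequence. Section 3 treats ME-RBK, and Section 4 treats the greedy methods. Section 5 works out the example of repeated exposures. Section 6 discusses image restoration and proves the uniform bound. Section 7 concludes.

## 2. Notations and preliminaries

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $e_i$ for a coordinate vector. For $S\subseteq[m]$, the matrix $A_S$ is $A$ with the rows outside $S$ replaced by zero. Sections 2–5 assume the following.

**(A1)** $A\in\mathbb R^{m\times p}$ is fixed, has rank $p$ and no zero row, and $m\ge2$.

**(A2)** $B=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$, where $\sigma_j=j^{-b}$ and $b>1/2$.

**(A3)** $C=AX_\dagger B+n^{-1/2}Z$. The columns of $X_\dagger$ are $x_j=j^{-\beta-1/2}g_j$ with $\beta>0$. All entries of $Z$ and of the $g_j$ are independent standard normal variables.

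The methods and the noise are invariant under orthogonal transformations on the right. Hence (A2) covers any $n\times n$ matrix with these singular values, with (A3) read in its singular basis. Put
$$d=2\beta+2b+1,\qquad J=n^{1/d},\qquad L=\sqrt n/\log n.$$
Since $b>1/2$,
$$n^{1/(4\beta+4b)}=o(J),\qquad J=o(L),\qquad L^{2b+1}/n\to\infty. \tag{2.1}$$

The least mean squared error of any estimator of $X_\dagger$ is the trace of the posterior covariance. By a Riemann sum, it is
$$\sum_{j\le n}\operatorname{tr}\big(j^{2\beta+1}I+nj^{-2b}A^TA\big)^{-1}\sim W(A^TA)\,n^{-2\beta/d},\qquad W(H):=\operatorname{tr}\big(H^{-2\beta/d}\big)\int_0^\infty\frac{z^{2b}\,\mathrm dz}{1+z^d}. \tag{2.2}$$

Let $\Sigma=\operatorname{diag}(\|A_{i,:}\|^{-1})$, let $a_i^T$ be the rows of $\Sigma A$, and set $N=n^{-1/2}\Sigma Z$. With $E^k=X^k-X_\dagger$, the weighted residuals are
$$f_i^k=\frac{\|C_{i,:}-A_{i,:}X^kB\|^2}{\|A_{i,:}\|^2}=\|N_{i,:}-a_i^TE^kB\|^2.$$
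For $0\le\theta\le1$, the threshold of [1] is
$$\tau_\theta(f)=\theta\max_if_i+(1-\theta)\sum_i\pi_if_i,\qquad \pi_i=\|A_{i,:}\|^2/\|A\|^2.$$
It is monotone in $f$, and it commutes with adding a constant to all $f_i$.

Fix $0<\alpha<2$. A *run* is any sequence (1.2) with $X^0=0$ and $\alpha_k\in[0,\alpha]$. Its rows and step sizes may depend on anything, including $X_\dagger$. Its best squared error is
$$\mathcal E_n=\inf_{k\ge0}\|X^k-X_\dagger\|^2.$$

> **Algorithm 1** ($\theta$-greedy run). Set $X^0=0$. For $k=0,1,2,\dots$:
> 1. Choose any $i_k$ in $\mathcal H_k=\{i:f_i^k\ge\tau_\theta(f^k)\}$.
> 2. Choose any $\alpha_k\in[0,\alpha]$ and apply (1.2).

The named methods use $\alpha_k\equiv\alpha$. ME-RGRBK samples from $\mathcal H_k$ with probabilities proportional to $\pi_if_i^k$.

Constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $A,b,\beta,\alpha,\theta$, but not on $n$, $k$ or the run. An estimate holds *typically* if, for every $\eta>0$ and all large $n$, it holds outside an event of probability at most $\eta$, with constants that may also depend on $\eta$. The symbols $O_P$ and $o_P$ have their usual meaning. We write $\mathbb E_k$ and $\mathbb P_k$ for conditioning on $X_\dagger,Z,i_0,\dots,i_{k-1}$.

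Put $t_k=\sum_{h<k}\alpha_h$. Define $G_0(\lambda)=0\in\mathbb R^{p\times m}$ and
$$G_{k+1}(\lambda)=G_k(\lambda)+\alpha_k\lambda\,a_{i_k}\big(e_{i_k}^T-a_{i_k}^TG_k(\lambda)\big),\qquad T_k(\lambda)=I-G_k(\lambda)\Sigma A. \tag{2.3}$$
Then $T_{k+1}=(I-\alpha_k\lambda a_{i_k}a_{i_k}^T)T_k$, so $\|T_k(\lambda)\|_2\le1$ for $0<\lambda\le1$. By induction, $E^k=D^k+V^k$, where
$$D^k_{:,j}=-T_k(\sigma_j^2)x_j,\qquad V^k_{:,j}=\sigma_j^{-1}G_k(\sigma_j^2)N_{:,j}.$$
We also write
$$\nu_i=\|N_{i,:}\|^2,\qquad \zeta_j=\|N_{:,j}\|,\qquad s_i^k=\|a_i^TD^kB\|^2,\qquad y_k=\|D^k\|^2.$$

Every column norm of $D^k$ is nonincreasing in $k$. Expanding the square and using (A1) gives
$$y_k-y_{k+1}\ge(2-\alpha)\alpha_ks_{i_k}^k,\qquad \sum_i\pi_is_i^k\gtrsim\|D^kB\|^2\ge\max_i s_i^k. \tag{2.4}$$
By the strong law of large numbers on dyadic blocks, typically $\sum_{j>l}\|x_j\|^2\le Kl^{-2\beta}$ for all $l>0$, with a constant $K$. Then $y_k\le l^{2b}\|D^kB\|^2+Kl^{-2\beta}$. Choosing $Kl^{-2\beta}=y_k/2$ shows that typically
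$$\|D^kB\|^2\gtrsim y_k^{1+b/\beta}. \tag{2.5}$$

We use the following theorem of Meshulam [11] and of Bauschke and Tung, in the form stated in [12, Theorem 1]. *Given finitely many affine hyperplanes in $\mathbb R^p$ and $\alpha<2$, there is a constant $K$ such that every finite product of relaxed projections onto them, with parameters in $[0,\alpha]$, maps $0$ into the ball of radius $K$.*

**Lemma 2.1.** *For every run and $0<\lambda\le1$,*
$$\|G_k(\lambda)e_i\|\le\lambda\sum_{h<k,\ i_h=i}\alpha_h,\qquad \|G_k(\lambda)\|\lesssim\min(1,\lambda t_k),\qquad \|\lambda G_k'(\lambda)\|\lesssim1.$$

**Proof.** The column $w_k=G_k(\lambda)e_i$ satisfies
$$w_{k+1}=w_k+\alpha_k\lambda(z_k-a_{i_k}^Tw_k)a_{i_k},\qquad w_0=0,$$
with $z_k=\mathbf 1_{i_k=i}$. The linear part is nonexpansive, which gives the first bound.

Apply the quoted theorem to the hyperplanes $a_h^Tw=\pm1$, $h\in[m]$. Since $w_k$ is linear in the inputs $z_h$, convexity gives $\|w_k\|\le K\max_h|z_h|$ for arbitrary inputs. This proves the second bound. Finally, $\lambda w_k'$ satisfies the same recursion with inputs $z_k-a_{i_k}^Tw_k$, so its norm is at most $K(1+K)$. ∎

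In particular, for deterministic $t=t(n)\ge1$ and all $k$ with $t_k\le t$,
$$\|V^k\|^2\lesssim\sum_j\zeta_j^2\min(j^{2b},t^2j^{-2b})=O_P\big(t^{1+1/(2b)}/n\big). \tag{2.6}$$

A greedy run depends on the noise, so its error cannot be computed by taking expectations with the rows held fixed. The next lemma removes this difficulty. It relies on all columns of (1.1) sharing one row sequence.

**Lemma 2.2.** *Fix $\Lambda>1$, and let $l=l(n)\to\infty$ with $\Lambda l\le n$. Uniformly over all runs and all $k$,*
$$\sum_{l<j\le\Lambda l}\|E^k_{:,j}\|^2=\sum_{l<j\le\Lambda l}\Big(j^{-2\beta-1}\|T_k(\sigma_j^2)\|^2+\frac{j^{2b}}n\|G_k(\sigma_j^2)\Sigma\|^2\Big)+o_P\Big(l^{-2\beta}+\frac{l^{2b+1}}n\Big).$$

**Proof.** Write $E^k_{:,j}=M_j\phi_j$, where $\phi_j$ stacks $g_j$ and $Z_{:,j}$, and
$$M_j=\big[-j^{-\beta-1/2}T_k(\sigma_j^2),\ \ n^{-1/2}j^bG_k(\sigma_j^2)\Sigma\big].$$
Put $Q_j=M_j^TM_j$ and $h=l^{-2\beta-1}+l^{2b}/n$. Lemma 2.1 gives $\|Q_j\|=O(h)$ and $\|Q_{j+1}-Q_j\|=O(h/l)$ on the band.

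The two sums differ by $\sum_j\langle Q_j,\phi_j\phi_j^T-I\rangle$. Summation by parts bounds its absolute value by
$$O(h)\max_{v\le\Lambda l}\Big\|\sum_{l<j\le v}(\phi_j\phi_j^T-I)\Big\|.$$
The maximum does not depend on the run, and it is $O_P(\sqrt l)$ by Kolmogorov's inequality. ∎

Call $k$ *early* if $t_k\le L^{2b}$, and *late* otherwise.

**Lemma 2.3.** *Typically, every late iterate of every run satisfies $\|E^k\|^2\gtrsim L^{2b+1}/n\to\infty$.*

**Proof.** For $L<j\le2L$ and large $n$,
$$0\le\det T_k(\sigma_j^2)=\prod_{h<k}(1-\alpha_h\sigma_j^2)\le\exp(-4^{-b}).$$
Thus $T_k(\sigma_j^2)$ has a singular value at most $\exp(-4^{-b}/p)<1$. Hence $\|G_k\Sigma A\|=\|I-T_k\|\gtrsim1$ on this band. Apply Lemma 2.2 with $l=L$, $\Lambda=2$, and use (2.1). ∎

**Lemma 2.4.** *There is a random variable $\omega_n=o_P(n^{-1/2})$, the same for all runs, such that for every early $k$ and every $i$,*
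$$|f_i^k-\nu_i-s_i^k|\le\omega_n+\sqrt{\omega_ns_i^k}\le\tfrac12s_i^k+\tfrac32\omega_n.$$

**Proof.** Let $u=N_{i,:}-a_i^TV^kB$ and $w=a_i^TD^kB$, so that $f_i^k=\|u-w\|^2$ and $s_i^k=\|w\|^2$. Put $h_j=\min(1,(L/j)^{2b})$. Lemma 2.1 gives $|u_j-N_{ij}|\lesssim h_j\zeta_j$. Consequently,
$$\big|\|u\|^2-\nu_i\big|\lesssim\sum_jh_j\zeta_j^2,\qquad |\langle u,w\rangle|\lesssim\Big(s_i^k\sum_{j\le L}\zeta_j^2\Big)^{1/2}+\sum_{j>L}\zeta_j\sigma_j\|x_j\|.$$
Take $\omega_n$ to be a sufficiently large constant multiple of $\sum_jh_j\zeta_j^2+\sum_{j>L}\zeta_j\sigma_j\|x_j\|$. Its mean is $O(L/n+n^{-1/2}L^{1/2-b-\beta})=o(n^{-1/2})$. ∎

## 3. The accuracy of ME-RBK method

Early-stopped Landweber iteration is known to be order-optimal for statistical inverse problems [13]. This section proves the corresponding benchmark for ME-RBK, in a form that also applies in Section 5. Throughout, $\alpha_k\equiv\alpha$. The relevant condition on a run is that typically
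$$\mathbb E_k\,s_{i_k}^k\gtrsim\|D^kB\|^2\quad\text{for all early }k, \tag{3.1}$$
with an exceptional event determined by $X_\dagger$ and $Z$.

**Lemma 3.1.** *Under (3.1), typically, for all early $k\ge1$,*
$$\mathbb E_0y_k\lesssim k^{-\beta/b},\qquad \mathbb E_0\|D^kB\|^2\lesssim k^{-1-\beta/b}.$$

**Proof.** Put $\bar y_k=\mathbb E_0y_k$. By (2.4), (2.5) and Jensen's inequality,
$$\bar y_k-\bar y_{k+1}\gtrsim\mathbb E_0\|D^kB\|^2\gtrsim\bar y_k^{1+b/\beta}.$$
Thus $\bar y_k^{-b/\beta}$ increases by at least a positive constant at each step, which proves the first bound. For the second, sum the left inequality from $\lfloor k/2\rfloor$ to $k-1$, and use that $\|D^kB\|$ is nonincreasing. ∎

For a positive definite $H$, summing over its eigenvalues $\mu$, define
$$F(t,H)=\sum_\mu\int_0^\infty\Big(z^{-2\beta-1}e^{-2t\mu z^{-2b}}+\frac{z^{2b}}\mu\big(1-e^{-t\mu z^{-2b}}\big)^2\Big)\mathrm dz,\qquad R(H)=\min_{t>0}F(t,H).$$
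A change of variable gives
$$F(t,H)=\kappa_1t^{-\beta/b}\operatorname{tr}H^{-\beta/b}+\kappa_2t^{1+1/(2b)}\operatorname{tr}H^{1/(2b)}, \tag{3.2}$$
where $\kappa_1,\kappa_2\in(0,\infty)$ depend only on $b,\beta$. Like $W$, the function $R$ is therefore homogeneous of degree $-2\beta/d$.

**Lemma 3.2.** *Let $A$ have unit rows. Fix $t>0$ and a set $S$ with $H=A_S^TA_S$ nonsingular, and let $k_1=\lceil t|S|J^{2b}/\alpha\rceil$. Suppose that, on an event determined by $X_\dagger$ and $Z$, a run satisfies (3.1) and*
$$\max_{\varepsilon k_1\le k<k_1}\max_i\Big|\mathbb P_k(i_k=i)-\frac{\mathbf 1_{i\in S}}{|S|}\Big|=o_P(1)\quad\text{for each }\varepsilon>0. \tag{3.3}$$
*Then $n^{2\beta/d}\|E^{k_1}\|^2=F(t,H)+o_P(1)$ on that event.*

**Proof.** The index $k_1$ is early by (2.1). The columns $j\le\varepsilon J$ contribute at most $(\varepsilon J)^{2b}\|D^{k_1}B\|^2$ to $y_{k_1}$. The columns $j>J/\varepsilon$ contribute at most $\sum_{j>J/\varepsilon}\|x_j\|^2$. By Lemma 3.1 and the termwise bound in (2.6), these two ranges contribute
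$$O_P(\varepsilon^{2b}+\varepsilon^{2\beta}+\varepsilon^{2b+1}+\varepsilon^{2b-1})$$
to $J^{2\beta}\|E^{k_1}\|^2$, with constants independent of $\varepsilon$.

By (3.3) and the martingale maximal inequality,
$$\max_{k\le k_1}\Big|\sum_{h<k}\Big(\mathbf 1_{i_h=i}-\frac{\mathbf 1_{i\in S}}{|S|}\Big)\Big|=o_P(k_1).$$
Let $\lambda=(zJ)^{-2b}$ with $\varepsilon\le z\le1/\varepsilon$. The increments of $G_k(\lambda)$ are $O(1/k_1)$. Summation by parts in (2.3) therefore gives, uniformly in $z$ and $k\le k_1$,
$$G_k=\frac{\alpha\lambda}{|S|}\sum_{h<k}(A_S^T-HG_h)+o_P(1).$$
By the discrete Gronwall inequality,
$$G_{k_1}=(I-e^{-tz^{-2b}H})H^{-1}A_S^T+o_P(1),\qquad T_{k_1}=e^{-tz^{-2b}H}+o_P(1).$$
Since $J^{2b}/n=J^{-2\beta-1}$, Lemma 2.2 turns the middle range into a Riemann sum for the part of $F(t,H)$ over $[\varepsilon,1/\varepsilon]$. Let $\varepsilon\to0$. ∎

**Theorem 3.3.** *Under (A1)–(A3), ME-RBK satisfies $\mathcal E_n=O_P(n^{-2\beta/d})$. If $A$ has unit rows, then*
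$$n^{2\beta/d}\mathcal E_n\le R(A^TA)+o_P(1).$$
*Both bounds are attained at a deterministic index $k\asymp J^{2b}$.*

**Proof.** Condition (3.1) follows from (2.4). Lemma 3.1 and (2.6) give the first assertion. Lemma 3.2 with $S=[m]$ and the minimizing $t$ gives the second. ∎

**Remark 3.4.** The first assertion uses only (3.1). It therefore also holds if a fair coin decides at each step between the ME-RBK choice and a greedy choice. A different hybrid of greedy and random selection appears in [8].

## 4. Lower bounds for ME-GRBK method and its relaxation and deterministic versions

We consider two cases.

**(U)** All rows of $A$ have norm one. Put $\Delta=n^{-1/2}$ and $S=\{i:\nu_i\ge\tau_\theta(\nu)\}$.

**(V)** The row norms are not all equal. Put $\Delta=1$ and $S=\{i:\bar\nu_i\ge\tau_\theta(\bar\nu)\}$, where $\bar\nu_i=\|A_{i,:}\|^{-2}$.

In both cases $S\ne[m]$ almost surely, and $S$ does not depend on the run. Moreover, typically,
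$$\max_i\nu_i-\min_i\nu_i\lesssim\Delta,\qquad \tau_\theta(\nu)-\nu_i\gtrsim\Delta\quad(i\notin S). \tag{4.1}$$

In case (V), this follows from $\nu_i\to\bar\nu_i$ in probability. In case (U), the vector $\sqrt{n/2}\,(\nu_i-1)_i$ converges in law to a standard Gaussian vector $\xi$. The entries of $\xi$ are almost surely distinct, which settles $\theta=1$. For $\theta<1$, the function $\xi_i-\tau_\theta(\xi)$ is piecewise linear with nonzero gradient on each piece, so it is almost surely nonzero. This proves (4.1). It also shows that in case (U) with $\theta<1$, typically
$$\nu_i-\tau_\theta(\nu)\gtrsim\Delta\quad(i\in S). \tag{4.2}$$

Set
$$y_*=\Delta^{\beta/(\beta+b)},\qquad t_*=y_*/\Delta=\Delta^{-b/(\beta+b)}.$$
By (2.1), $t_*=o(J^{2b})$. The next lemma shows that the rows outside $S$ receive total step size only $O(t_*)$ before the iterates become late.

**Lemma 4.1.** *Typically, every $\theta$-greedy run satisfies*
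$$s_{i_k}^k+\Delta\gtrsim\|D^kB\|^2\quad\text{for all early }k. \tag{4.3}$$
*Moreover, for a suitable constant $K$, the set $\mathcal K$ of early $k$ with $i_k\notin S$ or $y_k\ge Ky_*$ satisfies $\sum_{k\in\mathcal K}\alpha_k\lesssim t_*$.*

**Proof.** Lemma 2.4 and the selection rule give
$$\nu_{i_k}+\tfrac32s_{i_k}^k+3\omega_n\ge\tau_\theta\big(\nu+\tfrac12s^k\big)\ge\max\Big\{\tau_\theta(\nu),\ \min_i\nu_i+\tfrac12\sum_i\pi_is_i^k\Big\}.$$
Recall that $\omega_n=o_P(\Delta)$. The second entry of the maximum, with (2.4) and (4.1), proves (4.3). The first entry shows that $s_{i_k}^k\gtrsim\Delta$ whenever $i_k\notin S$. By (4.3) and (2.5), the same holds when $y_k\ge Ky_*$ and $K$ is large.

For $k\in\mathcal K$ we therefore have $s_{i_k}^k\gtrsim\Delta+y_k^{1+b/\beta}$. Since $y_k$ is nonincreasing, (2.4) yields
$$\sum_{k\in\mathcal K}\alpha_k\lesssim\sum_k\frac{y_k-y_{k+1}}{\Delta+y_k^{1+b/\beta}}\le\int_0^\infty\frac{\mathrm dy}{\Delta+y^{1+b/\beta}}\asymp t_*.\qquad∎$$

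**Theorem 4.2.** *Assume (A1)–(A3), and let $0\le\theta\le1$. Typically, on the event $\operatorname{rank}A_S<p$, every $\theta$-greedy run satisfies*
$$\mathcal E_n\gtrsim n^{-\beta/(2\beta+2b)}\ \text{ in case (U)},\qquad \mathcal E_n\gtrsim1\ \text{ in case (V)}. \tag{4.4}$$
*If $\alpha_k\equiv\alpha$, the reverse inequalities hold typically, whatever the rank of $A_S$.*

*The rank condition holds almost surely if $A$ is square. It also holds almost surely in case (U) if $\theta=1$ and $p\ge2$.*

**Proof.** By Lemma 2.3, it suffices to prove the lower bounds for early $k$. Choose a unit vector $u$ with $A_Su=0$. Steps with $i_k\in S$ leave $u^TT_k(\lambda)$ unchanged. Any other step changes it by at most $\alpha_k\lambda$. By Lemma 4.1, there is a constant $K_1$ such that
$$\|u^TT_k(\lambda)-u^T\|\le K_1t_*\lambda. \tag{4.5}$$

In case (U), let $l=(2K_1t_*)^{1/(2b)}\asymp n^{1/(4\beta+4b)}$. Then $\|T_k(\sigma_j^2)\|\ge1/2$ for $j>l$. Since $l=o(J)$, we have $l^{2b+1}/n=o(l^{-2\beta})$. Lemma 2.2 gives $\|E^k\|^2\gtrsim l^{-2\beta}\asymp y_*$.

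In case (V), $u$ is deterministic and $t_*=1$. Given $\eta$, fix $j$ so large that $|u^Tg_j|\ge2K_1j^{-2b}\|g_j\|$ with probability at least $1-\eta$. Then (4.5) gives $|u^TD^k_{:,j}|\ge|u^Tx_j|/2$, which is typically bounded away from zero. On the other hand, $\|V^k_{:,j}\|=O_P(n^{-1/2})$ uniformly, by Lemma 2.1. This proves (4.4).

Now let $\alpha_k\equiv\alpha$. In case (V), the upper bound holds at $k=0$. In case (U), we have $t_*=o(L^{2b})$, so Lemma 4.1 supplies an index $k\lesssim t_*$ with $y_k<Ky_*$. At this index, (2.6) and (2.1) give $\|V^k\|^2=o_P(J^{-2\beta})=o_P(y_*)$.

The last assertions follow from $S\ne[m]$, and from $|S|=1$ almost surely in case (U) with $\theta=1$. ∎

**Remark 4.3.** In case (U), the event $|S|=1$ has positive limiting probability for every $\theta$. It occurs when one $\xi_i$ is large and the others are near zero. Hence
$$\mathbb E\,\mathcal E_n\gtrsim n^{-\beta/(2\beta+2b)}$$
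for every fixed $A$ with unit rows and rank $p\ge2$. For $b=\beta=1$, this order is $n^{-1/4}$, while the optimal order is $n^{-2/5}$.

When $A_S$ has full column rank, the information in the other rows is still lost.

**Theorem 4.4.** *Assume (A1)–(A3) and case (U). On the event $\operatorname{rank}A_S=p$, uniformly over all $\theta$-greedy runs,*
$$n^{2\beta/d}\mathcal E_n\ge W(A_S^TA_S)-o_P(1).$$

**Proof.** By Lemma 2.3, we may assume that $k$ is early. Let $j=zJ$ with $\varepsilon<z\le1/\varepsilon$. By Lemmas 2.1 and 4.1, the columns of $G=G_k(\sigma_j^2)$ outside $S$ have norm $O_P(t_*J^{-2b})=o_P(1)$. Hence $T_k(\sigma_j^2)=I-GA_S+o_P(1)$.

The $j$-th summand in Lemma 2.2 is therefore
$$J^{-2\beta-1}\Big(z^{-2\beta-1}\|I-GA_S\|^2+z^{2b}\|G\|^2+o_P(1)\Big).$$
Using the singular value decomposition of $A_S$, the minimum over all $G$ of the first two terms in parentheses is
$$\sum_\mu\frac{z^{2b}}{z^d+\mu},$$
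where $\mu$ ranges over the eigenvalues of $A_S^TA_S$. The integral of this expression over $(0,\infty)$ is $W(A_S^TA_S)$. Sum over $j$, let $n\to\infty$, and then let $\varepsilon\to0$. ∎

By (2.2), $W(A_S^TA_S)$ is the optimal constant for an experiment in which only the rows in $S$ are measured.

## 5. An example with repeated exposures

**Example 5.1.** Fix a matrix $A_0$ with unit rows and full column rank. Let $A$ consist of $r\ge2$ stacked copies of $A_0$, so that the same scene is recorded $r$ times with independent noise. By Theorem 3.3 and homogeneity, ME-RBK satisfies
$$(nr)^{2\beta/d}\mathcal E_n\le R(A_0^TA_0)+o_P(1).$$
It thus benefits from all $r$ exposures. For ME-RGRBK, the effective number is $r^{1-\theta^2+o(1)}$.

**Theorem 5.2.** *In Example 5.1, assume (A2)–(A3), and fix $0<\theta<1$ and $0<\alpha<2$. For every $\varepsilon>0$, ME-RGRBK satisfies*
$$\lim_{r\to\infty}\liminf_{n\to\infty}\ \mathbb P\Big(r^{-\varepsilon}\le\big(nr^{1-\theta^2}\big)^{2\beta/d}\mathcal E_n\le r^\varepsilon\Big)=1.$$
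*The lower inequality holds in the same sense for all $\theta$-greedy runs.*

**Proof.** First fix $r$, and consider the event that $S$ contains a copy of every row of $A_0$. We claim that on this event
$$W(A_S^TA_S)-o_P(1)\le n^{2\beta/d}\mathcal E_n\le R(A_S^TA_S)+o_P(1). \tag{5.1}$$
The lower bound is Theorem 4.4. For the upper bound, we check the hypotheses of Lemma 3.2 for each of the finitely many values of $S$.

If $\|D^kB\|^2\ge K\Delta$ with $K$ large, (3.1) follows from (4.3). Otherwise, Lemma 2.4 gives
$$f_i^k=\nu_i+s_i^k+o_P(\Delta)$$
uniformly. Copies of a row have the same $s_i^k$, so some $i\in S$ attains $s_{\max}=\max_hs_h^k$. We have
$$\tau_\theta(f^k)\le\tau_\theta(\nu)+s_{\max}+o_P(\Delta).$$
By (4.2), this $i$ typically belongs to $\mathcal H_k$. All $f_h^k$ equal $1+o_P(1)$, so it is selected with probability at least $1/(2m)$. Together with (2.4), this proves (3.1).

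For fixed $\varepsilon'>0$ and all $k\in[\varepsilon'k_1,k_1]$, Lemma 3.1 and monotonicity now give
$$\|D^kB\|^2=O_P(J^{-2\beta-2b})=o_P(\Delta).$$
By Lemma 2.4, (4.1) and (4.2), with probability tending to one, $\mathcal H_k=S$ for all these $k$. The sampling weights are $1+o_P(1)$. This proves (3.3), and hence (5.1).

As $n\to\infty$, the law of $S$ converges to that of $\{i:\xi_i\ge\tau_\theta(\xi)\}$. As $r\to\infty$,
$$\tau_\theta(\xi)=(\theta+o_P(1))\sqrt{2\log r}.$$
For fixed $u\in(0,1)$, the number of copies of a given row with $\xi_i\ge u\sqrt{2\log r}$ is binomial with mean $r^{1-u^2+o(1)}$. Apply Chebyshev's inequality with $u$ slightly above and slightly below $\theta$. It follows that each row of $A_0$ has $r^{1-\theta^2+o_P(1)}$ copies in $S$.

All eigenvalues of $A_S^TA_S$ then have this order. By (2.2) and (3.2), both constants in (5.1) equal $r^{-(1-\theta^2)2\beta/d+o_P(1)}$. ∎

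## 6. Applications in image restoration

**Color images.** The model used in [1] is $Y=PXA_c^T+\text{noise}$, where $P$ is the blur within a channel and
$$A_c=\begin{pmatrix}0.9&0.05&0.05\\0&0.9&0.1\\0.05&0.1&0.85\end{pmatrix}.$$
After transposition, this is (1.1) with $A=A_c$ and $B=P^T$, and each step treats one color channel. Suppose that the blur, image and noise satisfy (A2)–(A3).

The squared row norms of $A_c$ are $0.815$, $0.82$ and $0.735$, and $\sum_i\pi_i\bar\nu_i=1/0.79$. Hence $S=\{3\}$ for every $\theta$. By Lemma 4.1, all but $O_P(1)$ early steps of the three greedy methods use the blue channel. By Theorem 4.2, their best error does not tend to zero as the resolution grows, whereas that of ME-RBK does. This conclusion concerns the channel-wise formulation. The experiments in [1] are pixel-wise and noise-free, and our theorems do not apply to them.

**Separable blur.** When $A$ and $B$ blur the two directions of an image, both are large and ill-conditioned. The next result allows $A$ to vary with $n$ and assumes nothing about its singular values. It uses a deterministic image.

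**Theorem 6.1.** *Fix $b>1/2$ and $\beta,\gamma>0$. There is $c=c(b,\beta,\gamma)>0$ such that the following holds for all large $n$. Let $B$ satisfy (A2), let $A$ have $m$ unit rows with $2\le m\le n^\gamma$, and let $u_1,u_2\in\mathbb R^p$ be orthonormal. Then there are $u\in\{u_1,u_2\}$ and $l\le n$ such that, for*
$$X_\dagger=l^{-\beta}ue_l^T,\qquad C=AX_\dagger B+n^{-1/2}Z,$$
*ME-MWRBK with $X^0=0$ and any constant step $0<\alpha\le1/2$ satisfies, with probability at least $0.4$,*
$$\min_{k\le\exp(n^{1/3})}\|X^k-X_\dagger\|^2\ge c\,(n\log n)^{-\beta/(2\beta+2b)}.$$

The image satisfies $\sum_jj^{2\beta}\|x_j\|^2=1$. One may take $u_1,u_2$ to be the two leading right singular vectors of $A$, so the bound is not caused by ill-conditioning of $A$.

**Proof.** All constants in this proof depend only on $b,\beta,\gamma$. Put $\Delta=c_0(n\log n)^{-1/2}$ and $\Phi_k=\max_if_i^k$. Let $i_*$ maximize $\nu_i$.

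*Step 1: the noise.* With probability tending to one, all $n\nu_i$ are at most $n+O(\sqrt{n\log n})$. On any range of this form, the logarithmic derivative $(n/2-1)/x-1/2$ of the $\chi_n^2$ density is at least $-O(\sqrt{\log n/n})$. The hazard rate there is consequently $O(\sqrt{\log n/n})$. Conditioning on the second largest $\nu_i$ shows that
$$\nu_{i_*}-\nu_i\ge\Delta\qquad(i\ne i_*) \tag{6.1}$$
fails with probability $O(c_0)+o(1)$.

Chernoff's bound and a union bound give, with probability tending to one,
$$\frac v{2n}\le\sum_{j\le v}N_{ij}^2\le\frac{2v}n\qquad\text{for all }i\text{ and all integers }v\in[\log^2n,n]. \tag{6.2}$$
Summing over dyadic blocks then gives, for these $v$,
$$\sum_j\min(1,(v/j)^{2b})N_{ij}^2\lesssim\frac vn,\qquad \mu:=\max_i\|N_{i,:}B\|^2\lesssim\frac{\log^2n}n. \tag{6.3}$$

Choose $c_0$ so that (6.1) and (6.2) hold with probability at least $0.8$. At least one of $u_1,u_2$ always satisfies $(a_{i_*}^Tu)^2\le1/2$. For one deterministic choice of $u$, all three properties therefore hold with probability at least $0.4$. We work on this event.

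*Step 2: the initial phase.* For a small constant $c_1>0$, set
$$c_2=c_1/20,\qquad v=\lfloor c_1n\Delta\rfloor,\qquad l=\big\lceil(c_2\Delta)^{-1/(2\beta+2b)}\big\rceil,\qquad k_0=\lceil v^{2b}/\alpha\rceil.$$
Then $\|X_\dagger B\|^2\le c_2\Delta$ and $l/n=o(\Delta)$.

Suppose that the first $k\le k_0$ steps all use row $i_*$. For $j\ne l$, the residual entry in position $(i,j)$ is
$$N_{ij}-(a_i^Ta_{i_*})\varphi_jN_{i_*j},\qquad \varphi_j=1-(1-\alpha\sigma_j^2)^k\le2\min(1,(v/j)^{2b}).$$
The square of the entry in column $l$ is at most $2c_2\Delta+O(l/n)\le3c_2\Delta$. By (6.1) and (6.3),
$$f_{i_*}^k-f_i^k\ge\Delta-O(c_1\Delta)>0\qquad(i\ne i_*)$$
when $c_1$ is small. By induction, $i_*$ is the maximizer for every $k\le k_0$.

The columns of these iterates are multiples of $a_{i_*}$, so $\|E^k\|^2\ge l^{-2\beta}/2$. This is the required bound for $k\le k_0$. Also, (6.2) gives
$$\Phi_{k_0}\le\nu_{i_*}-(1-e^{-2})\frac v{2n}+3c_2\Delta\le\nu_{i_*}-\frac{c_1\Delta}4. \tag{6.4}$$

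*Step 3: an accurate iterate is preceded by large residuals.* Fix $k>k_0$ and let $q=\lceil l^{2b}/\alpha\rceil$. Let $E_+^h$ consist of the columns $j>l$ of $E^h$. By (6.3),
$$\psi^2:=\max_i\sum_{j>l}\sigma_j^2N_{ij}^2\lesssim l^{1-2b}/n.$$
Inverting one step gives
$$\|E_+^h\|\le(1-\alpha l^{-2b})^{-1}\big(\|E_+^{h+1}\|+\alpha\psi\big).$$
For $\max(0,k-q)\le h\le k$, it follows that $\|E_+^h\|\lesssim\|E^k\|+l^{2b}\psi$. For these $h$,
$$\Phi_h\ge\sum_{j>l}N_{i_*j}^2-2\psi\|E_+^h\|\ge\nu_{i_*}-O\big(l/n+l^{-2b}\|E^k\|^2\big). \tag{6.5}$$

*Step 4: the residual cannot rise that far again.* Let $r_h=N_{i_h,:}-a_{i_h}^TE^hB$, so that $\|r_h\|^2=\Phi_h$. Fix $k'<k$. Convexity of the selected squared residual gives
$$\|X^{h+1}-X^{k'}\|^2\le\|X^h-X^{k'}\|^2-\alpha(\Phi_h-\Phi_{k'})+\alpha^2\|r_hB\|^2.$$
Expanding $\|E^{h+1}B\|^2$ and using $\alpha\le1/2$ gives
$$\begin{aligned}\|E^{h+1}B\|^2&\le\|E^hB\|^2-\alpha(2-\alpha)\|r_hB\|^2+2\alpha\sqrt\mu\,\|r_hB\|\\&\le\|E^hB\|^2-\alpha\|r_hB\|^2+2\alpha\mu.\end{aligned}$$
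Sum both inequalities over $k'\le h<k$. Since $\frac12\|E^{k'}\|^2\le\|X^k-X^{k'}\|^2+\|E^k\|^2$, we obtain
$$\sum_{h=k'}^{k-1}(\Phi_h-\Phi_{k'})\le\|E^k\|^2/\alpha+(k-k')\mu. \tag{6.6}$$

We now use the suffix-averaging argument of Shamir and Zhang [14]. Let $M_t$ be the mean of $\Phi_{k-t},\dots,\Phi_{k-1}$, and put $\delta_t=\|E^k\|^2/(\alpha t)+\mu$. By (6.6), $M_t\le\Phi_{k-t}+\delta_t$, and hence $M_{t-1}\le M_t+\delta_t/(t-1)$. If $k-k_0\ge q$, summing over $q<t\le k-k_0$ yields
$$M_q\le\Phi_{k_0}+2l^{-2b}\|E^k\|^2+\mu(2+\log k).$$
Bound $M_q$ from below by (6.5). If $k-k_0<q$, apply (6.5) directly to $h=k_0$. In both cases, (6.4) gives
$$\Delta\lesssim l/n+l^{-2b}\|E^k\|^2+\mu(2+\log k).$$
For $k\le\exp(n^{1/3})$, the first and last terms are $o(\Delta)$. Therefore $\|E^k\|^2\gtrsim\Delta l^{2b}\asymp\Delta^{\beta/(\beta+b)}$, as claimed. ∎

## 7. Conclusions

The advantage of greedy selection for consistent equations does not carry over to the model (A1)–(A3). For square $A$, the greedy methods lose a polynomial factor in accuracy when the rows have unit norm, and their error does not tend to zero when the row norms differ. Neither the stopping rule nor the choice of step sizes in $[0,\alpha]$ removes this loss. Taking the ME-RBK choice with probability $1/2$ restores the optimal order in $n$. With repeated exposures, the exponent $1-\theta^2$ measures the cost of increasing $\theta$.

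For growing $A$, we have treated only ME-MWRBK with $\alpha\le1/2$ and at most $\exp(n^{1/3})$ steps. We have not determined the accuracy of ME-RGRBK when both factors grow and are ill-conditioned.
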